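\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-1}

\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ld}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Random pure states: when is one bipartition more entangled than another?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We compare random pure states of two bipartite systems of dimensions $N\times M$ and $N'\times M'$, with $2\le N\le M$ and $2\le N'\le M'$. We prove that every entanglement quantifier is stochastically larger in the first system if and only if $N\ge N'$ and $(N-1)(M-1)\ge(N'-1)(M'-1)$, and that the positive and negative moments of the Schmidt number suffice to decide this. The same condition is necessary and sufficient for converting the first ensemble exactly into the second by local operations and classical communication, with a protocol that may depend on the state. In particular, up to the balanced cut the Page curve is monotone in distribution for every quantifier. The criterion extends to fixed-trace ensembles with Dyson indices $\beta\le\beta'$, and this extension can fail for $\beta>\beta'$. We also solve the corresponding problem for Wishart-Laguerre ensembles with $\beta\ge\beta'$. For $\beta=\beta'$, the largest Wishart eigenvalue is stochastically larger for $N\times M$ than for $N'\times M'$ if and only if $NM\ge N'M'$ and $N+M\ge N'+M'$. The proofs build all the Schmidt spectra from one sequence of uniform random numbers. This construction also shows that any two quantifiers of the same random state are non-negatively correlated.
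\end{abstract}

\maketitle

\section{Introduction}

No single number describes the entanglement of a bipartite pure state. For subsystems of dimensions $N\le M$, the full description is the vector of Schmidt eigenvalues $\ld_1\ge\dots\ge\ld_N\ge0$, whose sum is one. It is commonly summarized by the von Neumann entropy, the purity or the Schmidt number,
\begin{equation}
S_{\rm vN}=-\sum_i\ld_i\ln\ld_i\,,\qquad \Sigma_2=\sum_i\ld_i^2\,,\qquad K=\frac1{\Sigma_2}\,,
\end{equation}
or by a R\'enyi entropy. Different summaries may rank two given states differently.

For random pure states each of these quantities has been studied in detail. Lubkin found the mean purity \cite{Lubkin}, and Page proposed the formula for the mean entropy \cite{Page}. Higher moments of the purity are given in \cite{Giraud,FN}, and its large deviations in \cite{NMV}. Vivo, Pato and Oshanin \cite{VPO} proposed a formula for the variance of the entropy, later proved by Wei \cite{Wei}, and studied the moments $\E\{K^a\}$ of real order $a$.

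One observation of \cite{VPO} concerns the shape of the bipartition. Judged by the entropy, which is close to $\ln N$, square and elongated systems look alike. Judged by the Schmidt number they do not: $K$ tends to $N$ as $M\to\infty$, but is close to $N/2$ for large $N=M$. The authors of \cite{VPO} argue that $K$ is the better quantifier. This suggests a question. \emph{For which pairs of shapes do all quantifiers agree, at the level of their full distributions, on which one is more entangled? And can the moments of $K$ alone tell?}

Some comparisons between dimensions are immediate. Mean entropies and mean purities can be read off from \cite{Page,Lubkin}. When $N\ge N'$ and $M\ge M'$, local projections onto random subspaces compare the averages of concave quantifiers. That argument does not order the distributions, and it does not apply when one subsystem grows while the other shrinks, as happens along the Page curve. For individual states, agreement of all quantifiers means majorization of the spectra, which by Nielsen's theorem \cite{Nielsen} is convertibility by local operations and classical communication (LOCC). Two \emph{independent} random states of the same large dimensions are typically not comparable in this sense. This was conjectured in \cite{Nielsen}, studied numerically in \cite{Cunden} and proved in \cite{JKM}. Our question is instead one of stochastic majorization \cite{NPS}, in which the two states may be coupled. We know of no earlier answer to it.

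In this paper we show that, for $2\le N\le M$ and $2\le N'\le M'$, the $N\times M$ ensemble is the more entangled one exactly when
\begin{equation}
\label{intro}
N\ge N'\qquad\text{and}\qquad (N-1)(M-1)\ge(N'-1)(M'-1)\,.
\end{equation}
The first condition is forced by $\E\{K^a\}$ as $a\to+\infty$, and the second by $\E\{K^a\}$ as $a\to-\infty$. The main work is to show that there is no other obstruction. Under \eqref{intro} the two random states can be coupled so that the first converts into the second with certainty. For example, random $3\times3$ states can be converted into random $2\times5$ states, although the total dimension increases, but not into random $2\times6$ states.

We prove the criterion for fixed-trace (FT) ensembles with any Dyson indices $\beta\le\beta'$, the two products in \eqref{intro} being multiplied by $\beta$ and $\beta'$. We then remove the trace constraint and determine the analogous order for Wishart-Laguerre (WL) ensembles with $\beta\ge\beta'$. Although the moments of the two families are simply related \cite{VPO}, the orders are different. At equal Dyson indices the WL order is governed by the area and the perimeter of the matrix, and it is already decided by the largest eigenvalue. Stochastic comparisons of largest eigenvalues in which $\beta$ varies with the size were obtained earlier by Baslingker \cite{Baslingker}.

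Our tool is a randomly growing Young diagram whose normalized row lengths converge to the Schmidt eigenvalues. This process is known: it is the growth process of the degenerate $z$-measures, due to Kerov, Borodin and Olshanski \cite{Kerov,BO,Olshanski}. The idea that a random step on Young diagrams can preserve majorization also has precedents. Bufetov and Gorin proved it for the removal of a box, in the case corresponding to $\beta=2$ \cite{BG}. O'Donnell and Wright coupled the diagrams generated by two fixed spectra, one of which majorizes the other \cite{OW}. What we add is a comparison of growth steps with different $N$, $M$ and $\beta$ that is sharp enough to give necessary and sufficient conditions.

The plan is as follows. Section \ref{model} fixes the notation. In Sec.~\ref{growth} we construct all the FT ensembles on one probability space and prove the comparison inequalities. In Sec.~\ref{FT} we combine them with the asymptotics of $\E\{K^a\}$ to obtain the criterion and its consequences. Section \ref{WL} treats the WL ensembles, and Sec.~\ref{conc} concludes. Two computations are placed in the Appendices.

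\section{The model and definitions}
\label{model}

An \emph{ensemble} is a triple $(N,M,\beta)$, with $N\ge1$ an integer, $M\ge N$ real and $\beta>0$. We write
\begin{equation}
\theta=\frac\beta2\,,\qquad \alpha=\theta(M-N+1)-1\,,\qquad \mu=\theta NM\,,\qquad d=\theta(N-1)(M-1)\,.
\end{equation}
Primed symbols refer to a second ensemble $(N',M',\beta')$.

The FT spectrum $\bm\ld$ lives on the set $\ld_1>\dots>\ld_N>0$, $\sum_i\ld_i=1$. Its density with respect to $d\ld_1\cdots d\ld_{N-1}$ is
\begin{equation}
\label{jpdf}
P^{(FT)}(\bm\ld)=\frac{\Gamma(\mu)}{C}\prod_{i<j}(\ld_i-\ld_j)^\beta\prod_i\ld_i^\alpha\,,\qquad
C=\prod_{j=0}^{N-1}\frac{\Gamma(\theta(N-j))\,\Gamma(\theta(M-j))}{\Gamma(\theta)}\,.
\end{equation}
The normalization is the Laguerre case of the Selberg integral \cite{Forrester}. For $\beta=2$ and integer $M$, this is the law of the ordered Schmidt eigenvalues of a uniformly distributed unit vector in $\mathbb C^N\otimes\mathbb C^M$. The case $\beta=1$ describes real vectors \cite{ZS}. In both cases $2d$ is the real codimension of the set of product states.

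The WL spectrum $\bm y$ has density
\begin{equation}
\label{jpdfWL}
P^{(WL)}(\bm y)=\frac1C\prod_{i<j}(y_i-y_j)^\beta\prod_i y_i^\alpha e^{-y_i}
\end{equation}
on $y_1>\dots>y_N>0$. Our $y_i$ are half of those in \cite{VPO}. By homogeneity,
\begin{equation}
\label{polar}
\bm y=T\bm\ld\,,
\end{equation}
where the trace $T$ has the gamma density $t^{\mu-1}e^{-t}/\Gamma(\mu)$ and is independent of the FT spectrum $\bm\ld$.

For a non-increasing real vector $\bm x$, put $s_k(\bm x)=x_1+\dots+x_k$. Non-negative vectors are padded with zeros when necessary. We write $\bm x\prec_w\bm x'$ if $s_k(\bm x)\le s_k(\bm x')$ for all $k$. If in addition the total sums agree, we write $\bm x\prec\bm x'$ and say that $\bm x'$ majorizes $\bm x$. For vectors of the same length we shall use the classical inequality \cite{MOA}
\begin{equation}
\label{HLP}
\sum_i\varphi(x_i)\le\sum_i\varphi(x_i')\,.
\end{equation}
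It holds for convex $\varphi$ if $\bm x\prec\bm x'$, and for increasing convex $\varphi$ if $\bm x\prec_w\bm x'$.

An \emph{entanglement quantifier} is a real function $f$ of the Schmidt spectrum, continuous in each fixed dimension, such that $\bm\ld\prec\bm\ld'$ implies $f(\bm\ld)\ge f(\bm\ld')$. Examples are $S_{\rm vN}$, $K$, $1-\ld_1$ and the R\'enyi entropies of positive order.

A random variable $X$ is \emph{stochastically larger} than $X'$ if $P(X>u)\ge P(X'>u)$ for all $u$. A \emph{coupling} of two laws is a realization of both on one probability space. The notation $A\asymp B$ means that $A/B$ stays between two positive constants, which may depend on the ensemble.

\section{A common construction of the FT ensembles}
\label{growth}

\subsection{Growth of Young diagrams}

Fix an ensemble. A \emph{diagram} with at most $N$ rows is a sequence of integers $\ka_1\ge\dots\ge\ka_N\ge0$, continued by zeros. Its size is $n=\sum_i\ka_i$. Put $c_i=\ka_i-\theta(i-1)$ and define the rates
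\begin{equation}
\label{rates}
r_i(\ka)=(c_i+\theta M)\prod_{j\le N,\ j\ne i}\left(1+\frac{\theta}{c_i-c_j}\right),\qquad 1\le i\le N\,,
\end{equation}
with $r_i=0$ for $i>N$. For $i<j$ we have $c_i-c_j\ge\theta(j-i)$, so every factor in \eqref{rates} is non-negative. For $i\le N$ the rate vanishes exactly when $i>1$ and $\ka_{i-1}=\ka_i$, that is, when adding a box to row $i$ would not give a diagram.

For distinct $x_1,\dots,x_N$ and $t\ne0$ one has
\begin{equation}
\label{identity}
\sum_{i=1}^N x_i\prod_{j\ne i}\left(1+\frac t{x_i-x_j}\right)=\sum_{i=1}^Nx_i+t\binom N2\,.
\end{equation}
To see this, expand $\prod_j[1+t/(z-x_j)]$ in partial fractions and compare the coefficients of $z^{-2}$ at infinity. Taking $x_i=c_i+\theta M$ and $t=\theta$ gives
\begin{equation}
\label{total}
\sum_ir_i(\ka)=n+\mu\,.
\end{equation}
Thus $p_i=r_i/(n+\mu)$ is a probability distribution on the rows. We denote the cumulative rates and probabilities by
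\begin{equation}
F_k(\ka)=\sum_{i\le k}r_i(\ka)\,,\qquad G_k(\ka)=\frac{F_k(\ka)}{n+\mu}\,.
\end{equation}

Given numbers $u_1,u_2,\ldots\in(0,1)$, start from the empty diagram $\ka^{(0)}$. Obtain $\ka^{(n+1)}$ from $\ka^{(n)}$ by adding a box to the first row $k$ for which $u_{n+1}\le G_k(\ka^{(n)})$. Equivalently, for all $k$,
\begin{equation}
\label{step}
s_k(\ka^{(n+1)})=s_k(\ka^{(n)})+\bm 1\{u_{n+1}\le G_k(\ka^{(n)})\}\,.
\end{equation}

\begin{lemma}
\label{limit}
If the $u_n$ are independent and uniform on $(0,1)$, then $\ka^{(n)}/n$ converges almost surely, and the limit has the density \eqref{jpdf}.
\end{lemma}

This belongs to the theory of $z$-measures; see \cite{Kerov,BO} and Sec.~1.3 of \cite{Olshanski}. Appendix \ref{appA} gives a direct proof.

\subsection{Two diagrams in the same ensemble}

The partial sums in \eqref{step} are integers and increase by at most one. An inequality between the partial sums of two diagrams can therefore be broken only at an index where it is currently an equality. The next lemma controls such indices.

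\begin{lemma}
\label{contact}
Let $\ka\prec_w\eta$ be diagrams with at most $N$ rows. If $s_k(\ka)=s_k(\eta)$, then $F_k(\ka)\le F_k(\eta)$.
\end{lemma}

\pf If $k\ge N$, the diagrams have the same size and \eqref{total} gives equality. Let $k<N$. The inequalities for $s_{k-1}$ and $s_{k+1}$ give $\ka_k\ge\eta_k\ge\eta_{k+1}\ge\ka_{k+1}$. Hence
\begin{equation}
\zeta=(\eta_1,\dots,\eta_k,\ka_{k+1},\dots,\ka_N)
\end{equation}
is a diagram of the same size as $\ka$. Moreover,
\begin{equation}
\label{blocks}
\big(c_i(\ka)\big)_{i\le k}\prec\big(c_i(\eta)\big)_{i\le k}\,,\qquad
\big(c_j(\ka)\big)_{k<j\le N}\prec_w\big(c_j(\eta)\big)_{k<j\le N}\,.
\end{equation}

First pass from $\ka$ to $\zeta$. For $j>k$, the rate $r_j$ depends on the first $k$ rows only through the factor
\begin{equation}
\prod_{i\le k}\left(1-\frac\theta{c_i-c_j}\right).
\end{equation}
The function $\ln(1-\theta/x)$ is concave for $x>\theta$. By \eqref{HLP} and \eqref{blocks}, this factor is no larger for $\zeta$ than for $\ka$. The boundary case $c_k-c_j=\theta$ follows by continuity. Thus $r_j(\zeta)\le r_j(\ka)$ for all $j>k$. The total rates agree by \eqref{total}, so $F_k(\ka)\le F_k(\zeta)$.

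Next pass from $\zeta$ to $\eta$. For $i\le k$, the rate $r_i$ depends on the remaining rows only through the factor
\begin{equation}
\prod_{k<j\le N}\left(1+\frac\theta{c_i-c_j}\right).
\end{equation}
The function $c\mapsto\ln[1+\theta/(c_i-c)]$ is increasing and convex for $c<c_i$. By \eqref{HLP} and \eqref{blocks}, $r_i(\zeta)\le r_i(\eta)$ for all $i\le k$. Hence $F_k(\zeta)\le F_k(\eta)$.
\epf

\subsection{Two ensembles on the same diagram}

We next isolate the dependence of the rates on $N$ and $M$. For a diagram $\ka$ and $i\ge1$, let
\begin{equation}
\pi_i=\frac{\theta}{c_i+\theta J}\prod_{j\le J,\ j\ne i}\left(1+\frac\theta{c_i-c_j}\right)\ge0\,,
\end{equation}
where $J\ge i$ is any integer with $\ka_{J+1}=0$. Raising $J$ by one multiplies the product by $[c_i+\theta(J+1)]/(c_i+\theta J)$, so $\pi_i$ does not depend on $J$. These numbers form Kerov's transition measure \cite{Kerov}. If $\ka$ has at most $N$ rows, then
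\begin{equation}
\label{quadratic}
r_i=\theta^{-1}(c_i+\theta N)(c_i+\theta M)\,\pi_i\qquad\text{for all } i\ge1\,.
\end{equation}
For $i\le N$ this follows by taking $J=N$. For $i=N+1$ the factor $c_i+\theta N$ vanishes, and for $i>N+1$ we have $\pi_i=0$. Inserting \eqref{quadratic} into \eqref{total} gives a polynomial identity valid for all large integers $N$ and all $M\ge N$. Comparing its coefficients, we find
\begin{equation}
\label{meanzero}
\sum_i\pi_i=1\,,\qquad\sum_ic_i\pi_i=0\,.
\end{equation}

\begin{lemma}
\label{shape}
Suppose that $\beta\le\beta'$, $N\ge N'\ge2$ and $d\ge d'$. Then $G_k(\ka)\le G_k'(\ka)$ for all $k$ and every diagram $\ka$ with at most $N'$ rows.
\end{lemma}

\pf (i) Suppose first that $\beta=\beta'$ and $d=d'$. The pairs $(N-1,M-1)$ and $(N'-1,M'-1)$ have the same product, and the first has the larger minimum. Hence $N+M\le N'+M'$. Since $\mu=d+\theta(N+M-1)$, this gives $\mu\le\mu'$. By \eqref{quadratic},
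\begin{equation}
p_i'-p_i=\theta^{-1}H(c_i)\,\pi_i\,,\qquad
H(c)=\frac{(c+\theta N')(c+\theta M')}{n+\mu'}-\frac{(c+\theta N)(c+\theta M)}{n+\mu}\,.
\end{equation}
The polynomial $H$ is concave because $\mu\le\mu'$. The quantity $d$ enters through the identity
\begin{equation}
(n+\theta N)(n+\theta M)=(n+\mu)(n+\theta)-nd\,,
\end{equation}
which shows that
\begin{equation}
H(n)=nd\left(\frac1{n+\mu}-\frac1{n+\mu'}\right)\ge0\,.
\end{equation}
By concavity, the set of $c\le n$ with $H(c)\ge0$ is an interval with right endpoint $n$. Now $n\ge c_1>c_2>\cdots$. Therefore $p_i'-p_i$ is non-negative up to some index and non-positive afterwards. These differences add up to zero, so all their partial sums $G'_k-G_k$ are non-negative.

(ii) If $N=N'$, the assumptions read $\theta\le\theta'$ and $\theta(M-1)\ge\theta'(M'-1)$. This case is proved in Appendix \ref{appB} by induction on $N$.

(iii) In general, put $M''=1+(N-1)(M-1)/(N'-1)$, so that $M''\ge M\ge N'$. Step (i) compares $(N,M,\beta)$ with $(N',M'',\beta)$. Step (ii) compares the latter ensemble with $(N',M',\beta')$.
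\epf

\subsection{The coupling}

\begin{lemma}
\label{coupling}
Under the assumptions of Lemma \ref{shape}, let $\ka^{(n)}$ and $\ka'^{(n)}$ be grown in the two ensembles from sequences satisfying $u_m\ge u'_m$ for all $m$. Then $\ka^{(n)}\prec\ka'^{(n)}$ for every $n$.
\end{lemma}

\pf The claim holds for $n=0$. Assume it for $\ka=\ka^{(n)}$ and $\ka'=\ka'^{(n)}$, and fix $k$. If $s_k(\ka)<s_k(\ka')$, one step cannot reverse the inequality. If $s_k(\ka)=s_k(\ka')$, note that $\ka'$ has at most $N'\le N$ rows and the same size as $\ka$. Lemmas \ref{contact} and \ref{shape} then give
\begin{equation}
G_k(\ka)\le G_k(\ka')\le G_k'(\ka')\,.
\end{equation}
By \eqref{step}, whenever $s_k(\ka)$ increases, so does $s_k(\ka')$.
\epf

\section{Schmidt number and the ordering of the FT ensembles}
\label{FT}

\subsection{Moments of $K$ of large positive and negative order}

Let $N\ge2$. We have $K\le N$, and the flat spectrum belongs to the support of \eqref{jpdf}. Therefore
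\begin{equation}
\label{positive}
\lim_{a\to\infty}\big(\E\{K^a\}\big)^{1/a}=N\,.
\end{equation}

The moments of large negative order are governed by nearly separable states. Use $\ld_2,\dots,\ld_N$ as coordinates, and consider the region $\ld_2+\dots+\ld_N\le\epsilon\le1/3$. There $\ld_1$ and all the differences $\ld_1-\ld_j$ lie in $[1/3,1]$. The other factors in \eqref{jpdf}, together with the volume element, are homogeneous of degree
\begin{equation}
(N-1)(\alpha+1)+\theta(N-1)(N-2)=d\,.
\end{equation}
Hence $P(\ld_1\ge1-\epsilon)\asymp\epsilon^d$ for $0<\epsilon\le1$. It follows that
\begin{equation}
\label{top}
\E\{\ld_1^a\}=\int_0^1a(1-\epsilon)^{a-1}P(\ld_1\ge1-\epsilon)\,d\epsilon\asymp a^{-d}\,,\qquad a\to\infty\,.
\end{equation}
Since $\ld_1^2\le\Sigma_2\le\ld_1$, we conclude that
\begin{equation}
\label{negative}
\E\{K^{-a}\}=\E\{\Sigma_2^a\}\asymp a^{-d}\,,\qquad a\to\infty\,.
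\end{equation}

\subsection{The criterion}

The two constants in \eqref{positive} and \eqref{negative} are the ones that appear in Lemma \ref{shape}. This yields our main result.

\begin{theorem}
\label{main}
Let $\bm\ld$ and $\bm\ld'$ be FT spectra with $2\le N\le M$, $2\le N'\le M'$ and $0<\beta\le\beta'$, and let $K$ and $K'$ be their Schmidt numbers. The following statements are equivalent.
\begin{itemize}
\item[(a)] $N\ge N'$ and $\beta(N-1)(M-1)\ge\beta'(N'-1)(M'-1)$.
\item[(b)] There is a coupling in which $\bm\ld\prec\bm\ld'$ almost surely.
\item[(c)] For every entanglement quantifier $f$, the variable $f(\bm\ld)$ is stochastically larger than $f(\bm\ld')$.
\item[(d)] For every $a>0$, one has $\E\{K^a\}\ge\E\{K'^{\,a}\}$ and $\E\{K^{-a}\}\le\E\{K'^{\,-a}\}$.
\end{itemize}
\end{theorem}

\pf Assume (a), and grow both diagrams from the same independent uniform variables. Lemma \ref{coupling} gives $\ka^{(n)}/n\prec\ka'^{(n)}/n$ for all $n$. By Lemma \ref{limit} the two sides converge almost surely to spectra with the required laws, and this proves (b). Statement (b) implies (c) by the definition of a quantifier. Taking $f=K$ in (c) gives (d). Finally, (d) implies $N\ge N'$ by \eqref{positive} and $d\ge d'$ by \eqref{negative}.
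\epf

The same uniform variables serve for every ensemble. Any countable family of ensembles can therefore be realized so that (b) holds simultaneously for all its pairs that satisfy $\beta\le\beta'$ and (a).

For complex states, the theorem says that an $N\times N$ system dominates a $2\times M'$ system exactly when $M'\le(N-1)^2+1$. Mean values do not locate this threshold. For instance, the mean purity $(N+M)/(NM+1)$ equals $3/5$ for $3\times3$ and $8/13$ for $2\times6$, which favors the square system. By \eqref{negative}, all sufficiently high moments of the purity favor the other one.

The theorem also shows that, for $a>0$, the moment $\E\{K^a\}$ is non-decreasing in each of $N$ and $M$. The approach of $\E\{K^a\}$ to $N^a$ as $M\to\infty$, displayed numerically in \cite{VPO}, is thus monotone for every $N$.

As an example with different Dyson indices, a real $N\times M$ system dominates a complex $N\times M'$ system exactly when $M\ge2M'-1$. The assumption $\beta\le\beta'$ cannot be dropped. Take the first ensemble to be complex $4\times4$ and the second to be real $3\times10$. Then (a) holds, both products being $18$. However, the first mean purity is $8/17$, while the second is $(N'+M'+1)/(N'M'+2)=7/16<8/17$. Hence (d) fails.

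\subsection{Conversion by local operations and the Page curve}

We recall two facts about LOCC acting on pure states. First, $|\psi\rangle$ can be converted into $|\psi'\rangle$ with certainty if and only if their spectra satisfy $\bm\ld\prec\bm\ld'$ \cite{Nielsen}. Second, in a protocol with random pure outcomes the Schmidt rank never increases, and a symmetric concave function of the spectrum does not increase on average \cite{Vidal}.

In the next statement the parties know which state has been drawn, and may choose their protocol accordingly. The output is a pure state determined by the input and the classical record of the protocol.

\begin{corollary}
\label{locc}
Let $2\le N\le M$ and $2\le N'\le M'$ be integers. If \eqref{intro} holds, uniformly distributed states $|\psi\rangle\in\mathbb C^N\otimes\mathbb C^M$ and $|\psi'\rangle\in\mathbb C^{N'}\otimes\mathbb C^{M'}$ can be coupled so that, almost surely, $|\psi\rangle$ converts into $|\psi'\rangle$ by LOCC with certainty. If \eqref{intro} fails, no LOCC protocol turns a uniform $|\psi\rangle$ into an exactly uniform $|\psi'\rangle$, even when random outcomes are allowed.
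\end{corollary}

\pf Under \eqref{intro}, take the spectra of Theorem \ref{main}(b) and equip them with independent Haar distributed Schmidt bases. The resulting states are uniform, and Nielsen's theorem applies. Conversely, suppose that a protocol exists. The Schmidt rank gives $N\ge N'$. For $a\ge1$ the function $\Sigma_2^a$ is symmetric and convex, so $\E\{K^{-a}\}\le\E\{K'^{\,-a}\}$. By \eqref{negative}, $d\ge d'$.
\epf

Now fix the total dimension $NM$. Then $(N-1)(M-1)=NM+1-(N+M)$ increases as the cut becomes more balanced, and so does $N$. All the cuts are therefore comparable. For qubits this reads as follows.

\begin{corollary}
Let $\bm\ld^{[l]}$ be the Schmidt spectrum of $l$ qubits in a uniformly distributed pure state of $L\ge2$ qubits. There is a coupling of these laws in which, almost surely,
\begin{equation}
\bm\ld^{[\lfloor L/2\rfloor]}\prec\dots\prec\bm\ld^{[2]}\prec\bm\ld^{[1]}\,.
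\end{equation}
In particular, every entanglement quantifier is stochastically non-decreasing in $l$ for $1\le l\le L/2$.
\end{corollary}

This is a statement about the laws of the spectra. The coupled spectra need not come from one state cut in different places.

\subsection{Correlations between quantifiers}

The construction also relates different quantifiers of the same state.

\begin{theorem}
\label{assoc}
In any FT ensemble, any two entanglement quantifiers $f$ and $g$ satisfy
\begin{equation}
\label{FKG}
\E\{f(\bm\ld)\,g(\bm\ld)\}\ge\E\{f(\bm\ld)\}\,\E\{g(\bm\ld)\}\,.
\end{equation}
\end{theorem}

\pf The case $N=1$ is trivial. For $N\ge2$, apply Lemma \ref{coupling} to two identical ensembles. It shows that $f(\ka^{(n)}/n)$ and $g(\ka^{(n)}/n)$ are non-decreasing functions of each of $u_1,\dots,u_n$. By Harris' inequality, bounded non-decreasing functions of independent real random variables have non-negative covariance \cite{Harris}. Lemma \ref{limit} and bounded convergence give \eqref{FKG}.
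\epf

A continuous non-decreasing function of a quantifier is again a quantifier. Approximating step functions in this way, we obtain for example
\begin{equation}
P(S_{\rm vN}\ge u,\ K\ge v)\ge P(S_{\rm vN}\ge u)\,P(K\ge v)
\end{equation}
for all $u$ and $v$, in all dimensions.

\section{The ordering of the WL ensembles}
\label{WL}

Without the trace constraint the natural order is $\prec_w$. By \eqref{HLP}, the relation $\bm y'\prec_w\bm y$ compares the largest eigenvalues and all the sums $\sum_iy_i^q$ with $q\ge1$ at once.

\subsection{Growth in continuous time}

\begin{lemma}
\label{area}
Suppose that $\beta=\beta'$, $NM\ge N'M'$ and $N+M\ge N'+M'$. Then the WL spectra can be coupled so that $\bm y'\prec_w\bm y$ almost surely.
\end{lemma}

\pf Take a Poisson process of unit intensity on the quadrant $t,u>0$, and start from the empty diagram at time $0$. At each point $(t,u)$, add a box to the first row $k$ with $u\le F_k(\ka)$, if there is one. Row $i$ then grows at rate $r_i$.

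By \eqref{total}, the total rate depends only on the size. Hence the size $n(t)$ is a birth process with rates $n+\mu$, independent of the sequence of diagrams visited, and that sequence is the chain of Sec.~\ref{growth}. The law of $n(t)$ is negative binomial,
\begin{equation}
P\big(n(t)=n\big)=\frac{\Gamma(\mu+n)}{\Gamma(\mu)\,n!}\,e^{-\mu t}(1-e^{-t})^n\,.
\end{equation}
The positive martingale $e^{-t}(n(t)+\mu)$ therefore converges almost surely to a gamma variable of shape $\mu$. By Lemma \ref{limit} and \eqref{polar}, $e^{-t}\ka(t)$ converges almost surely to a WL spectrum.

Drive both ensembles by the same Poisson process. It suffices to show that each jump preserves $\ka'\prec_w\ka$. As in Lemma \ref{coupling}, we need $F_k'(\ka')\le F_k(\ka)$ whenever $\ka'\prec_w\ka$ and $s_k(\ka')=s_k(\ka)$.

For a diagram $\eta$ with at most $\min(N,N')$ rows, \eqref{quadratic} gives
\begin{equation}
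\label{difference}
F_k(\eta)-F_k'(\eta)=\theta(NM-N'M')\sum_{i\le k}\pi_i+(N+M-N'-M')\sum_{i\le k}c_i\pi_i\ge0\,.
\end{equation}
The last sum is non-negative because the $c_i$ decrease and the complete sum vanishes by \eqref{meanzero}. We combine \eqref{difference} with Lemma \ref{contact}. If $N\ge N'$, we get $F'_k(\ka')\le F_k(\ka')\le F_k(\ka)$. If $N<N'$, we get $F_k'(\ka')\le F_k'(\ka)\le F_k(\ka)$.
\epf

\subsection{The criterion}

\begin{theorem}
\label{mainWL}
Let $\bm y$ and $\bm y'$ be WL spectra, normalized as in \eqref{jpdfWL}, with $2\le N\le M$, $2\le N'\le M'$ and $\beta\ge\beta'>0$. Put $R=\min(N,N')$. A coupling with $\bm y'\prec_w\bm y$ almost surely exists if and only if
\begin{equation}
\label{dimension}
\beta R\,(N+M-R)\ge\beta'N'M'\,.
\end{equation}
When $\beta=\beta'$, this is equivalent to $y_1$ being stochastically larger than $y_1'$, and also to
\begin{equation}
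\label{areaper}
NM\ge N'M'\qquad\text{and}\qquad N+M\ge N'+M'\,.
\end{equation}
\end{theorem}

\pf Assume \eqref{dimension}. Put $M_1=N+M-R$ and $M_2=M_1\beta/\beta'$, and consider the four ensembles
\begin{equation}
(N,M,\beta)\,,\qquad(R,M_1,\beta)\,,\qquad(R,M_2,\beta')\,,\qquad(N',M',\beta')\,.
\end{equation}
We couple each WL spectrum to the next so that it is the larger one for $\prec_w$.

For the first pair, $N+M=R+M_1$ and $NM-RM_1=(N-R)(M-R)\ge0$. Lemma \ref{area} applies.

For the second pair, $\beta'(M_2-1)\ge\beta(M_1-1)$. By Theorem \ref{main}, the FT spectrum of $(R,M_1,\beta)$ can be made to majorize that of $(R,M_2,\beta')$. These two ensembles have the same $\mu$, so in \eqref{polar} both spectra can be multiplied by the same independent trace.

For the third pair, \eqref{dimension} says that $RM_2\ge N'M'$. Also $R+M_2\ge R+N'M'/R\ge N'+M'$, because $(N'-R)(M'-R)\ge0$. Lemma \ref{area} applies again. Sampling the four spectra successively from the conditional laws of these three couplings gives $\bm y'\prec_w\bm y$.

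Conversely, in such a coupling $s_R(\bm y)=s_{N'}(\bm y)\ge T'$, where the trace $T'$ is a gamma variable of shape $\mu'$. In \eqref{jpdfWL}, bound $y_i-y_j$ by $y_i$ for $i\le R<j$, drop the constraint $y_{R+1}<y_R$, and integrate out $y_{R+1},\dots,y_N$. By homogeneity in the remaining variables, the density of $s_R(\bm y)$ is at most a constant times $s^{\nu-1}e^{-s}$, where
\begin{equation}
\nu=R(\alpha+1)+\beta R(N-R)+\theta R(R-1)=\theta R(N+M-R)\,.
\end{equation}
Comparing the tails as $s\to\infty$ gives $\nu\ge\mu'$, which is \eqref{dimension}.

Finally let $\beta=\beta'$. Condition \eqref{areaper} gives the coupling by Lemma \ref{area}, and the coupling orders the largest eigenvalues. It remains to derive \eqref{areaper} when $y_1$ is stochastically larger than $y_1'$. Since $T/N\le y_1\le T$, we have $P(y_1\le\epsilon)\asymp\epsilon^\mu$ as $\epsilon\to0$. This forces $\mu\ge\mu'$. By \eqref{polar} and \eqref{top},
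\begin{equation}
\E\{y_1^a\}=\frac{\Gamma(\mu+a)}{\Gamma(\mu)}\,\E\{\ld_1^a\}\asymp\Gamma(a)\,a^{\mu-d}\,,\qquad a\to\infty\,.
\end{equation}
This forces $\mu-d\ge\mu'-d'$. As $\mu-d=\theta(N+M-1)$, both inequalities in \eqref{areaper} follow.
\epf

For real or complex matrices, \eqref{dimension} has a geometric meaning. Its left side is the real dimension of the set of $N\times M$ matrices of rank at most $N'$. Its right side is the real dimension of the space of all $N'\times M'$ matrices.

For $\beta=2$ and integer $M$, Johansson \cite{Johansson} showed that $y_1$ has the law of the last passage time across an $N\times M$ array of independent exponential weights of mean one. Theorem \ref{mainWL} therefore orders these times as well. For rectangles with sides at least $2$, one passage time is stochastically larger than another exactly when its rectangle has at least the same area and at least the same perimeter.

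\section{Conclusions}
\label{conc}

We have determined when one ensemble of random pure states is more entangled than another according to every quantifier. The answer depends only on the Schmidt rank $N$ and on $(N-1)(M-1)$, the complex codimension of the product states. These two numbers control the moments of the Schmidt number at the two ends of the real axis. In this sense the moments studied in \cite{VPO} are a complete test: if they all favor one shape, then so does the distribution of every other quantifier, and an exact LOCC conversion exists. For WL ensembles with a common Dyson index the corresponding numbers are $NM$ and $N+M$, and the largest eigenvalue is a complete test.

Two limitations should be kept in mind. Our results concern exact comparison, and the necessity of the second inequality in \eqref{intro} comes from nearly separable states, which are very rare in large dimensions. We have not studied conversions that tolerate a small probability of failure. We have also left open the order of the FT ensembles for $\beta>\beta'$ and of the WL ensembles for $\beta<\beta'$. In the FT case, the example in Sec.~\ref{FT} shows that further conditions are then needed.

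\appendix

\section{The limit law of the growth process}
\label{appA}

Here we prove Lemma \ref{limit}, starting with convergence. Fix $k\le N$. For $i\le k<j$, the factor $1+\theta/(c_i-c_j)$ in \eqref{rates} exceeds one. Dropping these factors and applying \eqref{identity} to $k$ variables gives
\begin{equation}
F_k(\ka)\ge s_k(\ka)+\theta kM\,.
\end{equation}
Put $X_n=[s_k(\ka^{(n)})+\theta kM]/(n+\mu)$, so that $0\le X_n\le G_k(\ka^{(n)})\le1$. By \eqref{step},
\begin{equation}
\E\{X_{n+1}\mid u_1,\dots,u_n\}=\frac{(n+\mu)X_n+G_k(\ka^{(n)})}{n+\mu+1}\ge X_n\,.
\end{equation}
Thus $X_n$ is a bounded submartingale and converges almost surely. This holds for every $k$, so $\ka^{(n)}/n$ converges almost surely.

To identify the limit, put $\ell_i=\ka_i+\theta(N-i)$, so that $c_i+\theta M=\ell_i+\alpha+1$. Define
\begin{equation}
W(\ka)=\prod_{i<j\le N}D(\ell_i-\ell_j)\prod_{i\le N}\frac{\Gamma(\ell_i+\alpha+1)}{\Gamma(\ell_i+1)}\,,\qquad
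D(x)=\frac{\Gamma(x+1)\,\Gamma(x+\theta)}{\Gamma(x)\,\Gamma(x+1-\theta)}\,.
\end{equation}
The product $\prod_{j=1}^mD(\theta j)$ telescopes to $\Gamma(\theta m+1)\Gamma(\theta(m+1))/\Gamma(\theta)$. Hence the value of $W$ at the empty diagram is
\begin{equation}
\prod_{m=0}^{N-1}\frac{\Gamma(\theta(m+1))\,\Gamma(\theta m+\alpha+1)}{\Gamma(\theta)}=C\,,
\end{equation}
the constant in \eqref{jpdf}. We claim that, for every diagram $\ka$ of size $n$ with at most $N$ rows,
\begin{equation}
\label{law}
P(\ka^{(n)}=\ka)=\frac{n!\,\Gamma(\mu)}{\Gamma(\mu+n)}\,\frac{W(\ka)}C\,.
\end{equation}
We have just checked this for $n=0$.

Let $\ka$ have size $n+1$, and suppose that removing a box from row $i$ leaves a diagram $\ka-e_i$. From the definition of $D$,
\begin{equation}
\frac{D(x-1)}{D(x)}\left(1+\frac\theta{x-1}\right)=1-\frac\theta x\,,\qquad
\frac{D(x+1)}{D(x)}\left(1-\frac\theta{x+1}\right)=1+\frac\theta x\,.
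\end{equation}
Use the first relation with $x=\ell_i-\ell_j$ for $j>i$, and the second with $x=\ell_j-\ell_i$ for $j<i$, where the $\ell_j$ refer to $\ka$. This gives
\begin{equation}
W(\ka-e_i)\,r_i(\ka-e_i)=W(\ka)\,\ell_i\prod_{j\ne i}\left(1-\frac\theta{\ell_i-\ell_j}\right).
\end{equation}
If $\ka-e_i$ is not a diagram, the right side vanishes, because either $\ell_i-\ell_{i+1}=\theta$, or $i=N$ and $\ell_N=0$. We may therefore sum the right side over all $i\le N$. By \eqref{identity} with $t=-\theta$, the sum is
\begin{equation}
W(\ka)\left[\sum_i\ell_i-\theta\binom N2\right]=(n+1)\,W(\ka)\,.
\end{equation}
The transition probabilities are $r_i/(n+\mu)$, so \eqref{law} follows by induction.

Now let $n\to\infty$ with $\ka/n$ in a compact subset of the open set $\ld_1>\dots>\ld_N>0$, $\sum_i\ld_i=1$. The relation $\Gamma(x+a)/\Gamma(x+b)\sim x^{a-b}$ gives, uniformly,
\begin{equation}
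P(\ka^{(n)}=\ka)\sim n^{-(N-1)}P^{(FT)}(\ka/n)\,.
\end{equation}
By convergence of Riemann sums, the law of $\lim_n\ka^{(n)}/n$ agrees with \eqref{jpdf} on this open set. The density \eqref{jpdf} has total mass one, so no mass is left for the boundary.

\section{Varying $M$ and the Dyson index at fixed $N$}
\label{appB}

Here we prove step (ii) of Lemma \ref{shape}. The claim is that, for $N=N'\ge1$, the conditions
\begin{equation}
\label{hyp}
\theta\le\theta'\,,\qquad\theta(M-1)\ge\theta'(M'-1)
\end{equation}
imply $G_k(\ka)\le G'_k(\ka)$ for all $k$ and every diagram $\ka$ with at most $N$ rows. For $k\ge N$ both sides equal one, which settles $N=1$. Let $1\le k<N$, and assume the claim for fewer than $N$ rows.

Let $\bar\ka=(\ka_{k+1},\dots,\ka_N)$ have size $m$. Let $\bar p_1,\dots,\bar p_{N-k}$ be its growth probabilities in the ensemble $(N-k,M-k,\beta)$. In \eqref{rates}, for a row $j>k$, separate the factors that involve the first $k$ rows. What remains is the rate of row $j-k$ of $\bar\ka$ in that ensemble. By \eqref{total},
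\begin{equation}
\label{factor}
1-G_k(\ka)=Q\sum_{j=k+1}^N\bar p_{j-k}\,\phi_j\,,
\end{equation}
where
\begin{equation}
Q=\frac{m+\theta(N-k)(M-k)}{n+\theta NM}\,,\qquad
\phi_j=\prod_{i\le k}\left(1-\frac1{(\ka_i-\ka_j)/\theta+j-i}\right).
\end{equation}
We compare the two factors in \eqref{factor} with their primed versions.

The numbers $\phi_j$ are non-negative, non-decreasing in $j$ and non-increasing in $\theta$. The reduced ensembles satisfy \eqref{hyp}, since $\theta(M-k-1)\ge\theta'(M'-k-1)$. By the induction hypothesis, a row index drawn from $\bar p$ is stochastically larger than one drawn from $\bar p'$. Hence
\begin{equation}
\label{average}
\sum_j\bar p_{j-k}\,\phi_j\ge\sum_j\bar p_{j-k}\,\phi_j'\ge\sum_j\bar p'_{j-k}\,\phi_j'\,.
\end{equation}

For the prefactor, put $B=\theta(M-1)$, so that $B\ge B'$ and
\begin{equation}
Q=Q(B,\theta)=\frac{m+(N-k)[B-(k-1)\theta]}{n+N(B+\theta)}\,.
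\end{equation}
At $B=B'$, lowering $\theta'$ to $\theta$ does not decrease the positive numerator and does not increase the denominator. Thus $Q(B',\theta)\ge Q(B',\theta')$. The rows of $\ka$ are non-increasing, so $m\le n(N-k)/N$ and therefore $Q\le(N-k)/N$. It follows that
\begin{equation}
\frac{\partial Q}{\partial B}=\frac{N-k-NQ}{n+N(B+\theta)}\ge0\,,
\end{equation}
and $Q(B,\theta)\ge Q(B',\theta')$. Together with \eqref{factor} and \eqref{average}, this gives $1-G_k(\ka)\ge1-G_k'(\ka)$, as claimed.

\end{document}
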